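# Full-Batch Sharpness-Aware Minimization Can Leave Arbitrarily Wide Valleys That Confine Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2025) argue that Sharpness-Aware Minimization (SAM), applied late in training, escapes a sharp minimum but stays in the surrounding valley. They prove the second half of this claim for full-batch SAM on sub-quadratic losses with one parameter. We study how far that guarantee extends.

We consider convex losses with gradients bounded by $G$ whose Hessian decreases along every ray from a minimum of sharpness $a$. We ask whether full-batch iterates stay within a loss-independent multiple of $\max\{\text{initial distance},\eta G\}$. For unnormalized SAM with learning rate $\eta$ and radius $\rho$, in every dimension $p\ge2$, this holds if and only if $\eta a(1+\rho a)\le2$, that is, exactly when the minimum is linearly stable.

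Our main result concerns centrally symmetric losses, on which gradient descent satisfies the bound at every learning rate. For every $\rho>0$ with $\eta a(1+\rho a)>2$ and every $R\ge1$, we construct such a loss in five dimensions on which SAM, started at random arbitrarily close to the minimum, reaches distance $R$ with probability at least $0.99$. After a logarithmic start-up this takes $O(R^2)$ steps, and the order $R^2$ is optimal. For worst-case starting points four dimensions suffice, and normalized SAM then violates the bound at every learning rate and every positive radius. Our valleys are long and shallow, so they rule out guarantees based on width alone but say nothing against high barriers.

## 1 Introduction

SAM (Foret et al., 2021) evaluates the gradient after a short ascent step. Much of its benefit remains when it is used only at the end of training (Andriushchenko & Flammarion, 2022; Zhou et al., 2025). Zhou et al. explain this through four claims. SAM escapes the minimum found earlier (P1), stays in the same valley (P2), selects a flatter minimum (P3), and converges quickly (P4).

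Claim P2 is what makes late-phase SAM a local refinement of the earlier solution. Its support is a proposition about one parameter: if curvature decreases away from the minimum, and the valley is wider than a few steps, then SAM cannot leave. Zhou et al. use this case to illustrate the general one. To our knowledge, it has not been determined whether the proposition holds with more parameters.

In this work, we show that it fails in two dimensions, for convex losses, whenever the minimum is linearly unstable. No fixed ratio of valley width to step length restores it. In the worst case, therefore, the escape in P1 is incompatible with the confinement in P2.

The planar example uses a lopsided valley, and it also defeats gradient descent (GD) once GD is unstable. We therefore turn to centrally symmetric valleys, such as those of noiseless Huber regression. A short argument shows that these confine GD in every dimension and at every learning rate. Our main theorem shows that *SAM can still leave them, for every positive radius at which the minimum is unstable*. The proof uses the fact that SAM reads the landscape at two points. One point sustains a slow oscillation, and the other converts it into steady motion along the valley.

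Finally, we show that normalizing the ascent step does not help. For normalized SAM the same mechanism works at every learning rate.

## 2 Background and Preliminaries

**Notation and setup.** The loss is $\mathcal L:\mathbb R^p\to[0,\infty)$, with $\mathcal L(0)=0$ and Hessian $H$. Norms are Euclidean or spectral. All gradients are full-batch, as in the analysis of P2 by Zhou et al.

**Sharpness-Aware Minimization.** For $\eta>0$, the update is
$$\tilde\theta^t=\theta^t+\rho_t\nabla\mathcal L(\theta^t),\qquad \theta^{t+1}=\theta^t-\eta\nabla\mathcal L(\tilde\theta^t).\tag{1}$$
Following the theory of Zhou et al., *SAM* means $\rho_t=\rho$, and $\rho=0$ gives GD. *Normalized SAM* means $\rho_t=\rho/\|\nabla\mathcal L(\theta^t)\|$ with $\rho>0$; it does not move at a stationary point. A minimum of sharpness $a=\|H(0)\|$ is linearly unstable for SAM exactly when (Agarwala & Dauphin, 2023)
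$$\eta a(1+\rho a)>2.\tag{2}$$

**The one-parameter guarantee.** Proposition 4.1 of Zhou et al. assumes that $p=1$ and that, on $[-2b,2b]$, $z\mathcal L'(z)\ge0$ and $\mathcal L''$ does not increase away from $0$. It shows that SAM started in $(-b,b)$ stays in $[-2b,2b]$ if
$$\eta\max_{|z|\le 2b}|\mathcal L'(z)|<b,\qquad \rho\le\min\Big\{\frac1a,\ \eta,\ \eta\min_{0<|z|<b}\Big|\frac{\mathcal L'(2z)}{\mathcal L'(z)}\Big|\Big\}.\tag{3}$$
For convex losses the last ratio is at least one.

**Sub-quadratic valleys.** Because our aim is a lower bound, we extend their assumption to $\mathbb R^p$ in a restrictive way.

**Definition 2.1.** For $a,G>0$, the class $\mathcal V_p(a,G)$ consists of the smooth losses with $H(0)\succ0$, $\|H(0)\|=a$, $\sup\|\nabla\mathcal L\|\le G$, and
$$0\preceq H(s_2\theta)\preceq H(s_1\theta)\qquad\text{for all }\theta\text{ and }0\le s_1\le s_2.$$
A loss is *symmetric* if $\mathcal L(-\theta)=\mathcal L(\theta)$.

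Such a loss is convex and has a unique minimum. On every line through the minimum it is sub-quadratic in the sense of Zhou et al.

**Definition 2.2.** Fix $\eta,\rho,a,G,p$. A method is *confined* on a subclass of $\mathcal V_p(a,G)$ if there is $K<\infty$ such that $\|\theta^t\|\le K\max\{\|\theta^0\|,\eta G\}$ for every loss in the subclass, every $\theta^0$ and every $t$.

The one-parameter guarantee corresponds to $K=2$. We allow $K$ to depend on all five fixed quantities.

## 3 SAM Can Leave the Valley Whenever the Minimum Is Unstable

Table 1 collects the consequences of Proposition 3.1, Theorem 3.2 and Proposition 5.2. Each counterexample extends to higher dimensions by adding decoupled coordinates.

| Class | GD | SAM, $\rho>0$ | Normalized SAM |
|---|---|---|---|
| $p=1$ | always | always | always |
| $p\ge2$ | iff $\eta a\le2$ | iff $\eta a(1+\rho a)\le2$ | never, if $p\ge4$ |
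| symmetric, $p\ge4$ | **always** | **iff $\eta a(1+\rho a)\le2$** | **never** |

*Table 1: When each method is confined on $\mathcal V_p(a,G)$ or on its symmetric members.*

We begin with the positive statements. They are elementary benchmarks, and we claim no novelty for them.

**Proposition 3.1** (Proof in Appendix B.1). *Let $\mathcal L$ be convex, with $a$-Lipschitz gradient bounded by $G$. Put $b=\max\{\|\theta^0\|,\eta G\}$.*

1. *If $p=1$, all three methods satisfy $|\theta^t|\le b$.*
2. *If $\eta a(1+\rho a)\le2$, SAM satisfies $\|\theta^t\|\le\sqrt{1+\rho a}\,\|\theta^0\|$.*
3. *If $\mathcal L$ is symmetric, GD satisfies $\|\theta^t\|<2b$ for every $\eta$.*
4. *One step increases $\|\theta^t\|^2$ by at most $\eta(\eta+2\rho)G^2$ for SAM, and by at most $\eta^2G^2+2\eta\rho G$ for normalized SAM.*

By item 4, reaching distance $R$ from a bounded starting point takes $\Omega(R^2)$ steps. The next theorem shows that both this order and the threshold in item 2 are sharp.

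**Theorem 3.2** (Proof in Appendix B.3). *Let $\rho\ge0$ and $G>0$, and assume (2). There are $s_0,c,C>0$ such that for every $R\ge1$ some $\mathcal L\in\mathcal V_2(a,G)$ has the following property. From every $\theta^0=(x^0,w^0)$ with $\|\theta^0\|\le s_0$ and $x^0\ne0$, SAM reaches $w^t>R$ at some time*
$$t\le C\big(R^2+\log(1/|x^0|)\big).$$
*The same holds for a smooth nonconvex loss $\widehat{\mathcal L}\ge0$ that equals $\mathcal L$ on $\{w\le R/4\}$, is at least $c$ on the line $w=R/4$, and vanishes exactly at the origin and on $\{0\}\times[R/2,2R]$.*

On $\widehat{\mathcal L}$, SAM crosses a barrier between two components of the set of global minima. The barrier can be arbitrarily many step lengths away, and its height does not shrink with that distance.

**Comparison with other confinement results.** Ma et al. (2022) introduced sub-quadratic landscapes. They analyze GD on even one-dimensional losses and on orthogonal sums of them. Their bound for general losses has a radius that depends on the angle between $\nabla\mathcal L(\theta)$ and $\theta$. Theorem 3.2 shows that some such information, beyond $a$ and $G$, is needed to bound the trajectory.

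## 4 How SAM Leaves Valleys That Confine GD

Symmetry restores confinement for GD. Our main result is that it does not do so for SAM. Write $\theta=(x,z,v,u,w)\in\mathbb R^5$.

**Theorem 4.1** (Proof in Appendices B.4–B.6). *Let $\rho>0$, $G>0$ and $\omega\in(0,1)$, and assume (2). There are $s_0,c,C>0$ such that for every $R\ge1$ some symmetric $\mathcal L\in\mathcal V_5(a,G)$ satisfies $\mathcal L\ge c$ on $\{|w|\ge R\}$ and has the following property.*

*Let $\theta^0$ be random, with $x^0$ uniform on $[-s,s]$ for some $s>0$. Suppose that $\|\theta^0\|\le s_0$ and $0<|z^0|\le s$ almost surely. Then, with probability at least $1-\omega$, SAM reaches $|w^t|>R$ at some time*
$$t\le C\big(R^2+\log(1/|z^0|)\big).$$

The uniform distribution on any sufficiently small cube centered at the minimum qualifies.

### 4.1 The mechanism

The loss is a sum of ten even, convex, sub-quadratic functions of linear forms in $\theta$. Table 2 gives the role of each coordinate.

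| Phase | Coordinates | Behavior | Proof |
|---|---|---|---|
| I (escape) | $x$ | grows until it alternates between two values near $\pm r$ | Lemma B.1 |
| I (escape) | $u$ | is pushed away from zero and then freezes | Appendix B.6 |
| II (drift) | $z,v$ | sustain a slow oscillation, because $u\ne0$ | Lemma B.2 |
| II (drift) | $w$ | moves steadily in a direction set by $u$ | Lemma B.2 |

*Table 2: Overview of the construction.*

In Phase II the iterate and the ascent point lie in disjoint regions. In rescaled coordinates $(Z,V,U,W)$, we place a coupling $-ZVU$ near the iterate and a coupling $-ZVW$ near the ascent point. After the alternating signs of $x$ and $Z$ are removed, the leading-order motion is
$$\dot Z=\alpha Z-\beta Z^3-c_1UV,\qquad \dot V=-\gamma\Delta,\qquad \Delta:=V-c_2UZ,\tag{4}$$
with $U$ constant and $\dot W$ a positive multiple of $Z\Delta$. System (4) is an oscillator of the type studied by FitzHugh (1961). It satisfies
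$$-c_2U\,Z\Delta=\Delta^2+\frac{1}{2\gamma}\frac{d}{dt}V^2.\tag{5}$$
The last term averages to zero, so any sustained oscillation pushes $W$ in one direction. Both $c_1$ and $c_2$ carry a factor $\rho$, which is why the mechanism is absent for GD.

### 4.2 Consequences for late-phase SAM

**Corollary 4.2** (Switching. Proof in Appendix B.7). *Suppose also that $\eta a<2$ and $\rho\le\eta$. The losses in Theorem 4.1 can be chosen so that, from a uniform point in any sufficiently small cube centered at the minimum:*

1. *GD converges to the minimum;*
2. *for every fixed switching time, GD followed by SAM reaches $|w|>R$ with probability at least $1-\omega$.*

For example, take $\eta a=3/2$, $\rho a=1/2$ and $b=R/2>\eta G$. Conditions (3) then hold on every line through the minimum, yet SAM leaves the ball of radius $2b$.

The effect also occurs in a standard model. Let $\mathrm{Hub}_\tau$ be the Huber loss, equal to $y^2/2$ for $|y|\le\tau$ and to $\tau|y|-\tau^2/2$ otherwise.

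**Corollary 4.3** (Huber regression. Proof in Appendix B.7). *Under the assumptions of Theorem 4.1, let $R\ge1$ and $0<s\le s_0/\sqrt5$. There is a loss $\frac1n\sum_{i=1}^n\mathrm{Hub}_\tau(\langle \mathbf x_i,\theta\rangle)$ on $\mathbb R^5$, with $a$-Lipschitz gradient bounded by $G$, on which SAM started uniformly in $[-s,s]^5$ reaches distance $R$ with probability at least $1-2\omega$.*

## 5 Does Normalization Keep SAM in the Valley?

Normalization is known to stabilize SAM on strongly convex losses (Dai et al., 2023). However, its effective radius $\rho/\|\nabla\mathcal L\|$ is unbounded near the minimum. The oscillation that drives our construction is then available without condition (2).

**Theorem 5.1** (Proof in Appendix B.8). *Let $\eta,\rho,a,G>0$ be arbitrary. There are $C>0$ and a nonempty open set $\mathcal O\subset\{\theta\in\mathbb R^5:\|\theta\|<\eta G\}$ with the following property. For every $R\ge1$ there is a symmetric $\mathcal L\in\mathcal V_5(a,G)$ on which normalized SAM, started anywhere in $\mathcal O$, reaches $|w^t|>R$ within $CR^2$ steps.*

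**Extension: four parameters suffice.** If we give up the rate and the start near the minimum, one coordinate can play the roles of both $u$ and $w$.

**Proposition 5.2** (Proof in Appendix B.8). *Let $\eta,\rho,a,G>0$. Consider normalized SAM, or SAM under (2). For every $R\ge1$ there are a symmetric $\mathcal L\in\mathcal V_4(a,G)$ and a nonempty open set of starting points of norm less than $\eta G$ from which the method reaches distance $R$.*

## 6 Conclusion and Limitations

With two or more parameters, convexity and sub-quadratic growth confine SAM only when the minimum is linearly stable. Central symmetry restores confinement for GD. From four parameters on, it restores nothing for SAM. A justification of P2 for neural networks therefore needs further information about the valley, such as its conditioning or the height of its rim.

**Limitations.** These are worst-case, full-batch constructions, and they do not contradict the experiments of Zhou et al. The loss depends on $\eta$, $\rho$ and $R$, and its smallest curvature at the minimum tends to zero as $R$ grows. The barrier $c$ is independent of $R$ but may be very small. For symmetric valleys in dimensions two and three, confinement remains open for normalized SAM and for SAM with $\rho>0$ under (2).

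## A Related Work

**Large steps beyond the quadratic model.** Ma et al. (2022) and Chen & Bruna (2023) study period-two orbits of GD at unstable minima. Our $x$-coordinate is the SAM version of the orbit of Ma et al. Item 3 of Proposition 3.1 is in the spirit of classical Lyapunov arguments for period-two behavior (Marcus & Westervelt, 1989). Meng et al. (2024) build cycles of GD on logistic regression from samples that are active on only part of the trajectory. We use a similar device to give the iterate and the ascent point different local landscapes.

**Dynamics of SAM.** Si & Yun (2023), Khanh et al. (2024) and Adly & Le (2026) give convergence guarantees and examples of non-convergence. Deng & Pang (2026) continue the linear stability analysis behind P1 and P3. Our question is different: how far can SAM travel in the nonlinear regime?

It is well known that third derivatives turn oscillation into drift (Bartlett et al., 2023; Wen et al., 2023; Damian et al., 2023). Theorem 3.2 applies that idea within the class $\mathcal V_2$. In those works the drift follows a gradient of sharpness. The drift in Theorem 4.1 comes instead from the lag between $Z$ and $V$ in (5), and Proposition 3.1 shows that GD has no counterpart to it on these losses.

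## B Proofs for Sections 3–5

### B.1 Proof of Proposition 3.1

Write $h=\nabla\mathcal L(\tilde\theta^t)$.

*Item 1.* The ascent point has the sign of $\theta^t$, so $h\theta^t\ge0$. Hence $|\theta^{t+1}|\le\max\{|\theta^t|,\eta G\}$.

*Item 2.* Let $\Phi(\theta)=\frac12\|\theta\|^2+\rho\mathcal L(\theta)$. Its gradient is $(1+\rho a)$-Lipschitz, and $\nabla\Phi(\theta^t)=\tilde\theta^t$. Cocoercivity gives $\langle h,\tilde\theta^t\rangle\ge\|h\|^2/a$. Therefore
$$\Phi(\theta^{t+1})\le\Phi(\theta^t)-\eta\Big(\frac1a-\frac{\eta(1+\rho a)}2\Big)\|h\|^2\le\Phi(\theta^t),$$
and $\|\theta^t\|^2\le2\Phi(\theta^0)\le(1+\rho a)\|\theta^0\|^2$.

*Item 3.* By symmetry and convexity,
$$\mathcal L(\theta^{t+1})-\mathcal L(\theta^t)\ge\langle\nabla\mathcal L(\theta^t),-\theta^{t+1}-\theta^t\rangle=\frac{\|\theta^{t+1}\|^2-\|\theta^t\|^2}{\eta}.$$
Summing gives $\|\theta^t\|^2\le\|\theta^0\|^2+\eta\mathcal L(\theta^t)\le b^2+b\|\theta^t\|$, so $\|\theta^t\|<2b$.

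*Item 4.* Expand $\|\theta^t-\eta h\|^2$ and use $\langle h,\tilde\theta^t\rangle\ge0$. The increase is at most $\eta^2G^2+2\eta G\|\tilde\theta^t-\theta^t\|$. ∎

### B.2 Building blocks

A *profile* is a smooth convex function $\varphi:\mathbb R\to\mathbb R$ such that $\varphi(0)=\varphi'(0)=0$, $\varphi'$ is bounded, and $\varphi''$ does not increase away from $0$ on either side. Any finite sum $\sum_i\varphi_i(\langle \mathbf x_i,\theta\rangle)$ of profiles satisfies the matrix inequalities in Definition 2.1.

We use one observation twice. Let $P$ be a profile. Let $\psi$ be smooth with $\psi(0)=0$, and let $\psi'$ be supported in a compact set on which $P'''\neq0$. Then $P\pm\lambda\psi$ are profiles for small $\lambda$. Indeed, the third derivative keeps its sign, and the second derivative is unchanged near zero and near infinity.

For an even profile $g$ and $x>0$, put $X(x)=x+\rho g'(x)$ for SAM and $X(x)=x+\rho$ for normalized SAM. One step on $g$ sends $\pm x$ to $\mp T(x)$, where
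$$T(x)=\eta g'(X(x))-x.$$

**Lemma B.1.** *Consider normalized SAM, or SAM with $\rho\ge0$ under (2). There is an even profile $g$, with $g''=a$ near $0$ and $|g'|\le G/2$, such that the following hold.*

1. *$T$ has a fixed point $r\in(0,\eta G/4]$ with $|T'(r)|<1$. We write $\tilde r=X(r)$.*
2. *Let $\rho_*=\rho$ for SAM and $\rho_*=\rho/g'(r)$ for normalized SAM. The positive root $a_*$ of $\eta a_*(1+\rho_*a_*)=2$ satisfies $a_*<a$.*
3. *For SAM, $g''$ has compact support, $T$ is strictly increasing on $[0,r]$, and $T(x)>x$ on $(0,r)$. Near zero, $T(x)=\Lambda x$ with $\Lambda=\eta a(1+\rho a)-1>1$.*

*Proof.* For SAM, item 2 is (2). Choose $a_-\in(0,a_*)$ with $\eta a_-(1+\rho a_-)>1$. Let $g''$ be nonincreasing on $[0,\infty)$, equal to $a$ near zero and to $a_-$ on $[1,\infty)$. Then
$$T'(x)=\eta g''(X(x))(1+\rho g''(x))-1$$
is nonincreasing, from $\Lambda$ to a value in $(0,1)$. So $T$ has a unique positive fixed point $r$, with $0<T'(r)<1$ and $T(x)>x$ on $(0,r)$. Now cut off $g''$ monotonically beyond $2\tilde r$. Replacing $g$ by $\ell^2g(\cdot/\ell)$ only rescales the dynamics, and a small $\ell$ gives $|g'|\le G/2$.

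For normalized SAM, choose $g''>0$ everywhere, with $g''=a$ near zero, $g''(\rho)<a$ and $\int_0^\infty g''\le G/2$. The equation $2r=\eta g'(r+\rho)$ has a positive solution by continuity. Concavity of $g'$ on $[0,\infty)$ gives $0<\eta g''(\tilde r)\le2r/\tilde r<2$, so $|T'(r)|<1$. Item 2 follows from
$$2=\eta\,\frac{g'(\tilde r)}{\tilde r}\Big(1+\rho_*\frac{g'(r)}r\Big)<\eta a(1+\rho_*a).$$
In both cases $r=\eta g'(\tilde r)/2\le\eta G/4$. ∎

### B.3 Proof of Theorem 3.2

**The loss.** Take $g$ from Lemma B.1. Let $P$ be an even profile with $P''=1$ near $0$ and $P'''<0$ near $\tilde r$. Choose an odd $\psi$, vanishing near $0$, such that $P\pm\psi$ are profiles and $\psi'=-m$ near $\pm\tilde r$ for some $m>0$.

Choose $0<\kappa\le\min\{1,m/4\}$ so small that $\psi'=-m$ within $4\kappa$ of $\pm\tilde r$, and that $P''=1$ and $\psi=0$ on $[-4\kappa,4\kappa]$. Put $\varepsilon=\kappa/R$ and $W=\varepsilon w$, and define
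$$\mathcal L=\Big(1-\frac\lambda a\Big)g(x)+\lambda M(x,W),\qquad M=\tfrac12\big[(P+\psi)(x+W)+(P-\psi)(x-W)\big].$$
Near the origin, $\mathcal L=(ax^2+\lambda W^2)/2$. Hence $\mathcal L\in\mathcal V_2(a,G)$ for all small $\lambda>0$, uniformly in $R$. If $x$ is within $2\kappa$ of $\pm\tilde r$ and $|W|\le2\kappa$, then
$$\partial_WM=\tfrac12[P'(x+W)-P'(x-W)]-m\le|W|-m\le-m/2.\tag{6}$$

**The trajectory.** Fix a small $x_0>0$ with $\Lambda x_0<r$, and put $s_0=\min\{x_0,\kappa/8\}$. While $|x|<x_0$, both evaluation points lie in the quadratic region. There $x$ is multiplied by $-\Lambda$ and $|W|$ does not increase. After $O(\log(1/|x^0|))$ steps, $|x|\in[x_0,\Lambda x_0]$.

The gradient of $M$ is bounded. So, uniformly in the state, the ascent point and the update of $x$ differ by $O(\lambda)$ from those on $g$. Both half-steps change $W$ by $O(\lambda\varepsilon^2)$.

Choose a closed interval $I$ centered at $r$ on which $|T'|<1$ and $|X-\tilde r|\le\kappa$. Some iterate $T^N$ maps $[x_0,\Lambda x_0]$ into its interior. For small $\lambda$, after $N$ further steps we have $|x|\in I$ and $|W|\le\kappa/4$, and $|x|$ stays in $I$ from then on. By (6), each later step with $|W|\le\kappa$ increases $W$ by at least $\eta\lambda\varepsilon^2m/2$. Thus $W>\kappa$, that is $w>R$, after $O(R^2)$ more steps.

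**The second valley.** Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[\kappa/4,3\kappa]$, nondecreasing up to $2\kappa$, and equal to one exactly on $[\kappa/2,2\kappa]$. Put
$$\widehat{\mathcal L}=\mathcal L-\lambda\chi(W)W^2/2.$$
For $|W|\le3\kappa$, the convex function $\mathcal L(\cdot,w)$ has its unique minimum at $x=0$, with value $\lambda W^2/2$. This gives $\widehat{\mathcal L}\ge0$, the stated zero set, and $c=\lambda\kappa^2/32$. The subtracted term has bounded gradient, vanishes during the linear phase, and is nondecreasing for $W\le2\kappa$. So (6) and the trajectory argument still hold. ∎

### B.4 The symmetric loss

Let $\rho>0$ and take $g$ from Lemma B.1, so that $r<\tilde r$. Fix a compact interval $J\subset(r,\tilde r)$ and a point $r_1\in(\max J,\tilde r)$. We use four even functions.

- $P$ is a profile. Near zero $P''=\mu_0>0$, where $\eta\mu_0(1+\rho_*\mu_0)\le\frac12$. On a neighborhood of $[r,\max J]$, $P'''=-c_0<0$. On $[r_1,\infty)$, $P''=0$. Put $\mu=P''(r)$.
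- $\psi$ is smooth, $\psi(0)=0$, $\psi'$ is supported in $J\cup(-J)$, and $P\pm\psi$ are profiles.
- $Q=\nu Q_0$ with $\nu>0$. Here $Q_0$ is a fixed profile such that $Q_0''$ has compact support and is constant near zero, and $Q_0'''$ is a negative constant near $\tilde r$. Put $q=Q''(\tilde r)>0$ and $d=-Q'''(\tilde r)>0$.
- $h_\delta$ has $h_\delta(0)=h_\delta'(0)=0$ and $h_\delta''(Z)=\big(a_*+\delta(\alpha_0-3\beta_0Z^2)\big)\chi(Z)$, where $\alpha_0\in\mathbb R$ and $\beta_0>0$. Here $\chi$ is a smooth even cutoff, nonincreasing in $|Z|$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For small $\delta$, $h_\delta$ is a profile.

For small $\delta>0$ and $\varepsilon\in(0,1]$, put $\zeta=\delta^3$ and
$$\Theta=(x,Z,V,U,W)=\Big(x,\ \frac z\zeta,\ \frac v{\zeta\sqrt\delta},\ \frac u{\zeta\sqrt\delta},\ \varepsilon w\Big),\qquad Y=(Z,V).$$
Let $\mathbb E$ denote the average over $\sigma_1,\sigma_2\in\{\pm1\}$. Define
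$$\mathcal P=\mathbb E\,(P+\sigma_1\sigma_2\psi)(x+\sigma_1Z+\sigma_2V+\sigma_1\sigma_2U),\qquad \mathcal Q=\mathbb E\,Q(x+\sigma_1Z+\sigma_2V+\sigma_1\sigma_2W),$$
$$\mathcal L=\Big(1-\frac{\zeta^2(\delta\mu_0+\delta^2Q''(0))}{a}\Big)g(x)+\zeta^2\big[h_\delta(Z)+\delta\mathcal P+\delta^2\mathcal Q\big].\tag{7}$$

**Membership in the class.** The loss is a sum of even profiles of linear forms. Uniformly in $\theta$ and $\varepsilon$,
$$\nabla\mathcal L(\theta)=(g'(x),0,0,0,0)+O(\zeta).\tag{8}$$
Since $1,\sigma_1,\sigma_2,\sigma_1\sigma_2$ are orthonormal,
$$H(0)=\mathrm{diag}\big(a,\ a_*+O(\delta),\ \mu_0+O(\delta),\ \mu_0,\ \varepsilon^2\zeta^2\delta^2Q''(0)\big).$$
As $\mu_0<a_*<a$, the loss is a symmetric member of $\mathcal V_5(a,G)$ for small $\delta$. Multiplying the argument of $Q$ by $\sigma_1\sigma_2$ and applying Jensen's inequality gives
$$\mathcal L\ge\zeta^2\delta^2Q(W).\tag{9}$$

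**The rescaled update.** In the coordinates $\Theta$, a gradient step moves along $-\Gamma$, where
$$\Gamma=\big(g'(x)+O(\zeta^2),\ \ h_\delta'(Z)+\delta\mathcal P_Z+\delta^2\mathcal Q_Z,\ \ \mathcal P_V+\delta\mathcal Q_V,\ \ \mathcal P_U,\ \ \varepsilon^2\zeta^2\delta^2\mathcal Q_W\big).$$
Subscripts on $\mathcal P$ and $\mathcal Q$ denote partial derivatives. The field $\Gamma$ is smooth in $(\Theta,\delta,\varepsilon)$, including at $\delta=0$. At $\delta=0$ it does not depend on $\varepsilon,\alpha_0,\beta_0,\nu$.

The loss is invariant under $Y\mapsto-Y$, as one sees by negating both signs $\sigma_i$. The reflection $S=\mathrm{diag}(-1,-1,1,1,1)$ changes (7) only by replacing $\psi$ with $-\psi$. From now on we apply $S$ to every second iterate, with the parity chosen to make $x$ positive. The update becomes
$$\tilde\Theta=\Theta+\rho_t\Gamma(\Theta),\qquad \Theta^+=S\big(\Theta-\eta\Gamma(\tilde\Theta)\big),\tag{10}$$
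where the sign of $\psi$ alternates. Every argument below holds for either sign.

**Local formulas.** The function $\psi$ is constant near $r$ and near $\tilde r$, so it drops out there. Near $(r,0,0,0,0)$,
$$\mathcal P=P(x)+\tfrac12P''(x)(Z^2+V^2+U^2)-c_0ZVU.\tag{11}$$
Near $(\tilde r,0,0,0,0)$,
$$\mathcal P=P(x),\qquad \mathcal Q=Q(x)+\tfrac12Q''(x)(Z^2+V^2+W^2)-dZVW.\tag{12}$$

Fix $b_0\in(0,\frac12)$ with the following property. Whenever $|x-r|,|Z|,|V|,|U|,|W|\le b_0$, and $\delta$ and $|\rho_t-\rho_*|$ are small, (11) holds near $\Theta$, (12) holds near $\tilde\Theta$, and $|\tilde Z|<1$. It suffices to arrange this with a margin at $\delta=0$. So $b_0$ depends only on $\rho$, $g$, $J$, $P$ and $Q_0$.

### B.5 Phase II: oscillation and drift

**Lemma B.2.** *Let $0<U_-\le b_0$. There are $\alpha_0,\beta_0,\nu$, a number $\kappa\in(0,b_0]$ and a closed elliptical disc $\mathcal D\subset(-b_0,b_0)^2$ centered at zero such that the following holds for all sufficiently small $\delta$. Let $R\ge1$ and $\varepsilon=\kappa/R$. Suppose that at some time*
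$$Y\in\mathcal D\setminus\{0\},\qquad U_-\le|U|\le b_0,$$
*and $|x-r|\le\kappa$ for SAM, or $|x-r|\le\delta^2$ for normalized SAM. Then $|w|>R$ within $C(R^2+\log(1/\|Y\|))$ further steps. The constant $C$ does not depend on $R$ or on the state.*

*Proof.* We follow the trajectory as long as $|W|\le\kappa$. Put $e=\kappa+\delta$. Constants in $O(\cdot)$ may depend on $U_-,\alpha_0,\beta_0,\nu$, but not on $\kappa,\delta,\varepsilon$.

**Step 1: one update.** By (8), $x^+=T(x)+O(\delta^3)$. Since $|T'(r)|<1$, the assumed bound on $|x-r|$ persists if $\kappa$, and then $\delta$, is small. For normalized SAM, (8) also gives $\rho_t=\rho_*+O(\delta^2)$.

Let $Y\in[-b_0,b_0]^2$. Put
$$k=1+\rho_*a_*,\qquad c_2=\frac{\rho_*c_0}{1+\rho_*\mu},\qquad \Delta=V-c_2UZ.$$
By parity, $\mathcal Q_Z$ and $\mathcal Q_V$ are $O(\|Y\|)$. Hence (11) gives
$$\tilde Z=kZ+\delta\rho_*\big[(\alpha_0+\mu)Z-\beta_0Z^3-c_0UV\big]+O(\delta e\|Y\|),$$
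$$\tilde V=(1+\rho_*\mu)\Delta+O(e\|Y\|),\qquad \tilde x=\tilde r+O(e),\qquad \tilde W=O(e).$$
By (12), $U^+=U$ exactly, and
$$\begin{aligned}Z^+&=\eta a_*\tilde Z-Z+\eta\delta(\alpha_0\tilde Z-\beta_0\tilde Z^3)+O(\delta^2\|Y\|),\\ V^+&=V-\eta\delta\big(Q''(\tilde x)\tilde V-d\tilde Z\tilde W\big),\\ W^+&=W-\eta\varepsilon^2\zeta^2\delta^2\big(Q''(\tilde x)\tilde W-d\tilde Z\tilde V\big).\end{aligned}$$
Let $F_U$ be the vector field in (4). Using $\eta a_*k=2$, we obtain
$$Y^+=Y+\delta F_U(Y)+O(\delta e\|Y\|),\qquad W^+=W+\eta\varepsilon^2\zeta^2\delta^2\big(c_3Z\Delta+O(e)\big),\tag{13}$$
with
$$\alpha=\eta[(2k-1)\alpha_0+(k-1)\mu],\qquad \beta=\eta\beta_0(k^3+k-1),\qquad \gamma=\eta q(1+\rho_*\mu),$$
$$c_1=\eta(k-1)c_0,\qquad c_3=dk(1+\rho_*\mu).$$
The numbers $c_1,c_2>0$ are already fixed. Through $\alpha_0,\beta_0,\nu$ we can give $\alpha,\beta,\gamma$ any positive values. Take $\alpha=c_1c_2U_-^2/2$ and $\gamma=\alpha/2$.

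**Step 2: an invariant annulus for (4).** Let $E(Y)=Z^2+\frac{c_1}{\gamma c_2}V^2$. The terms containing $U$ cancel in
$$\tfrac12\nabla E\cdot F_U=-\gamma E+(\alpha+\gamma)Z^2-\beta Z^4\le-\gamma E+\frac{(\alpha+\gamma)^2}{4\beta}.$$
Choose $E_0>0$ with $\mathcal D=\{E\le E_0\}\subset(-b_0,b_0)^2$. Then choose $\beta$ so large that
$$\nabla E\cdot F_U\le-2\gamma E+\gamma E_0.\tag{14}$$

An equilibrium satisfies $V=c_2UZ$ and $Z(\alpha-c_1c_2U^2-\beta Z^2)=0$, so the origin is the only one. The Jacobian $A_U$ there has trace $\gamma>0$ and determinant $\gamma(c_1c_2U^2-\alpha)>0$. Both eigenvalues therefore have positive real part.

The positive definite form $N_U(Y)=\int_0^\infty\|\exp(-sA_U)Y\|^2ds$ is smooth in $U$ and satisfies $\nabla N_U\cdot A_UY=\|Y\|^2$. By compactness of the range of $U$, there are $n_0,c_4>0$ such that $\{N_U\le2n_0\}\subset\mathcal D$ and
$$\nabla N_U\cdot F_U\ge2c_4N_U\quad\text{on }\{N_U\le2n_0\}.\tag{15}$$
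The annulus $\mathcal A_U=\{Y\in\mathcal D:N_U(Y)\ge n_0\}$ is thus forward invariant under (4) and contains no equilibrium.

**Step 3: drift for (4).** If $\Delta$ vanishes on a time interval, then $V$ and $Z=V/(c_2U)$ are constant there, so the solution is an equilibrium. By compactness, there is $m>0$ such that $\int_0^1\Delta^2dt\ge m$ for every admissible $U$ and every solution starting in $\mathcal A_U$.

Choose an integer $\tau$ with $\tau m\ge c_2b_0+b_0^2/(2\gamma)$. Identity (5) follows from $c_2UZ=V-\Delta$ and $\dot V=-\gamma\Delta$. Integrating it gives
$$-\operatorname{sign}(U)\int_0^\tau Z\Delta\,dt\ge\frac{\tau m-b_0^2/(2\gamma)}{c_2|U|}\ge1.\tag{16}$$

**Step 4: the discrete trajectory.** Take $\kappa$, and then $\delta$, small. For $Y\in\mathcal D$, (13) and (14) give
$$E(Y^+)\le(1-2\gamma\delta)E(Y)+\gamma\delta E_0+O(\delta e)\le E_0.$$
If $N_U(Y)\le2n_0$, then (13) and (15) give $N_U(Y^+)\ge(1+c_4\delta)N_U(Y)$. Otherwise $N_U(Y^+)\ge2n_0-O(\delta)\ge n_0$. So the trajectory enters $\mathcal A_U$ within $O(\delta^{-1}(1+\log(1/\|Y\|)))$ steps and stays there.

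Divide the later steps into blocks of length $n=\lceil\tau/\delta\rceil$. On each block, (13) is an Euler scheme for (4) with error $O(\delta e)$ per step. By the discrete Grönwall inequality, it stays within $O(e)$ of the solution with the same starting point. Hence $\delta\sum Z\Delta$ over the block is within $O(e)$ of the integral in (16). It follows that
$$-\operatorname{sign}(U)\,(W^{t+n}-W^t)\ge\eta\varepsilon^2\zeta^2\delta\,(c_3-O(e))\ge\tfrac12\eta c_3\varepsilon^2\zeta^2\delta.$$
So $|W|\le\kappa$ can persist for at most $4\kappa/(\eta c_3\varepsilon^2\zeta^2\delta)$ complete blocks. Since $\varepsilon=\kappa/R$, the lemma follows, with $C$ depending on $\kappa$ and $\delta$. ∎

### B.6 Phase I and the proof of Theorem 4.1

It remains to bring SAM from the minimum to a state covered by Lemma B.2. We choose $J$ so that the ascent point visits it exactly once.

**Step 1: the interval $J$.** Choose $x_*\in(0,r)$ with $X(x_*)>r$, and put
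$$J=[X(x_*),X(T(x_*))]\subset(r,\tilde r).$$
Fix $r_1,P,Q_0,b_0$ as in Appendix B.4.

Let $x_0=T^{-j}(x_*)$ with $j$ large, so that $T(x_0)=\Lambda x_0$. For large $j$ and small $\delta$ we also have the following. When all coordinates of $\Theta$ have size at most $\Lambda x_0$, both half-steps evaluate $g,P,Q$ only where they are quadratic, $\psi$ only where it vanishes, and $h_\delta$ only on $[-1,1]$.

Choose a compact interval $I\subset(x_0,\Lambda x_0)$ whose complement in $[x_0,\Lambda x_0]$ has length $\ell\le\omega(\Lambda-1)x_0/(2\Lambda)$. For $x\in I$, consider $x^t=T^t(x)$ and $\tilde x^t=X(x^t)$. The point $\tilde x^j$ ranges over a compact subset of the interior of $J$. All other $\tilde x^t$, and all $x^t$, are at distance at least some $d_0>0$ from $J\cup(-J)$. Decrease $d_0$ so that $d_0\le\min\{b_0,(\tilde r-r_1)/2\}$.

Choose $\psi$ with $\psi'>0$ in the interior of $J$. Scale it down until $P\pm\psi$ are profiles and $(1+\rho\mu_0)\eta\max|\psi'|\le d_0/2$.

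**Step 2: reference trajectories.** Run (10) with $\delta=0$ from $(x,0,0,0,0)$, where $x\in I$. Then $x^t=T^t(x)$, and $Y$ and $W$ remain zero. The coordinate $U$ is driven by
$$\mathcal P_U=\tfrac12[P'(x+U)-P'(x-U)]\pm\tfrac12[\psi'(x+U)+\psi'(x-U)].$$
Thus $U^t=0$ for $t\le j$. At the next step $|U^{j+1}|=\eta\psi'(\tilde x^j)$, which is bounded away from zero on $I$.

The first term of $\mathcal P_U$ is $U$ times a number in $[0,\mu_0]$. By induction, at all later steps $|U|,|\tilde U|\le d_0/2$, the $\psi$-terms vanish, and $U$ is multiplied by a factor in $[\frac12,1]$. This factor is one once $\tilde x^t\ge\tilde r-d_0$, because $P''=0$ beyond $r_1$. That happens after a bounded number of steps. Hence there is $U_->0$ with
$$2U_-\le|U^t|\le b_0/2\qquad\text{for all }t>j\text{ and }x\in I.$$

These trajectories do not depend on $\alpha_0,\beta_0,\nu$. We may therefore take those parameters, along with $\kappa$ and $\mathcal D$, from Lemma B.2. Put $\varepsilon=\kappa/R$, and choose $N>j$ with $|T^N(x)-r|\le\kappa/2$ on $I$.

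**Step 3: nearby trajectories.** Start with $x\in I$ and $\|(Y,U,W)\|\le s_1$. If $s_1$ and $\delta$ are small, continuity shows that after $N$ steps
$$|x-r|\le\kappa,\qquad Y\in\mathcal D,\qquad U_-\le|U|\le b_0,$$
uniformly in $\varepsilon\in[0,1]$.

We also need a lower bound on $\|Y\|$. The update commutes with $Y\mapsto-Y$, so $Y^+=B(\Theta,\delta,\varepsilon)Y$ for a continuous matrix $B$, which equals $\partial Y^+/\partial Y$ at $Y=0$. Along a reference trajectory, $B$ is triangular. Its diagonal entries are $1$ and
$$1-\eta\mathcal P_{VV}(\tilde\Theta)\big(1+\rho\mathcal P_{VV}(\Theta)\big)\in[\tfrac12,1].$$
So $B$ has a uniformly bounded inverse nearby. After decreasing $s_1$ and $\delta$, the $N$ steps shrink $\|Y\|$ by at most a constant factor.

**Step 4: the random start.** In the box of Step 1, the coordinates evolve separately. The coordinate $x$ is multiplied by $\Lambda$, and $Z$ by $1+O(\delta)$. The coordinates $V,U,W$ are multiplied by numbers in $[0,1]$. Fix $\delta$ so small that all earlier requirements hold and the multiplier of $Z$ lies in $[\Lambda^{-1/2},\Lambda^{1/2}]$.

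Let $s_0<x_0$, and let $t_0$ be the first $t$ with $\Lambda^t|x^0|\ge x_0$. Since $|x^0|$ is uniform on $[0,s]$,
$$\Pr\big(\Lambda^{t_0}|x^0|\notin I\big)\le\sum_{t:\,\Lambda^{-t}x_0\le s}\frac{\Lambda^{-t}\ell}{s}\le\frac{\ell\Lambda}{(\Lambda-1)x_0}\le\frac\omega2.$$
Also $\Pr(|x^0|<\omega s/2)=\omega/2$. Assume that neither event occurs. Then $\Lambda^{t_0}\le2\Lambda x_0/(\omega s)$. Using $|z^0|\le s\le s_0$, we get constants $C',c'>0$ with
$$\max_{t\le t_0}|Z^t|\le C'\sqrt{s_0},\qquad |Z^{t_0}|\ge c'|z^0|^{3/2},\qquad t_0\le C'\log(1/|z^0|).$$
For small $s_0$, the first bound shows inductively that the trajectory stays in the box until time $t_0$. At that time $x\in I$ and $\|(Y,U,W)\|\le s_1$.

Step 3 and Lemma B.2 now give the claimed exit time. By (9), we may take $c=\zeta^2\delta^2Q(\kappa)$. None of $s_0,c,C$ depends on $R$. ∎

### B.7 Proofs of the corollaries

**Corollary 4.2.** From $\rho\le\eta$ and $\eta a_*(1+\rho a_*)=2$ we get $\eta a_*\ge1$. Hence $|1-\eta a_*|<\eta a-1<1$.

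Near the origin, GD acts on each coordinate separately. It multiplies $x$ by $1-\eta a$, multiplies $z$ by $1-\eta a_*+O(\delta)$, and multiplies the other coordinates by constants in $(0,1)$. For small $\delta$, it therefore converges, and it contracts $z$ at least as fast as $x$.

Start uniformly in $[-s,s]^5$. After $t$ steps, $x$ is uniform on $[-s',s']$ with $s'=(\eta a-1)^ts$, and $|z|\le s'$. The update of $z$ is a nonconstant polynomial, so $z\ne0$ almost surely. Theorem 4.1 applies to this distribution. ∎

**Corollary 4.3.** Each profile $\varphi$ in (7) is even and has compactly supported second derivative. Thus
$$\varphi(y)=\int_0^\infty\mathrm{Hub}_\tau(y)\,(-\varphi'''(\tau))\,d\tau,$$
and the mixing measure is nonnegative with compact support. Round the thresholds down to a rational grid, and round the resulting masses down to rationals. This does not increase the second derivative, and the first derivative converges uniformly as the rounding is refined. The approximating losses therefore have $a$-Lipschitz gradients. By (8), these gradients are eventually bounded by $G$.

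Since $\mathrm{Hub}_\tau(y)=\tau^2\mathrm{Hub}_1(y/\tau)$, repeating samples puts each approximation in the form
$$\frac Kn\sum_i\mathrm{Hub}_1(\langle \mathbf x_i,\theta\rangle)=\frac1n\sum_i\mathrm{Hub}_{\sqrt K}\big(\langle\sqrt K\mathbf x_i,\theta\rangle\big).$$
For fixed $\theta^0$ and $t$, the iterates converge to those on $\mathcal L$, so a strict inequality $|w^t|>R$ eventually persists. Fatou's lemma gives the probability bound. ∎

### B.8 Proofs for Section 5

**Theorem 5.1.** Use (7) with $\psi=0$, and apply Lemma B.2 with $U_-=b_0/2$. Let
$$\mathcal O=\{|x-r|<\delta^2,\ \ E_0/2<E(Y)<E_0,\ \ b_0/2<U<b_0,\ \ |w|<\delta\}.$$
This set does not depend on $R$, and $\|Y\|$ is bounded away from zero on it. Since $r\le\eta G/4$, it lies in the open ball of radius $\eta G$ for small $\delta$. ∎

**Proposition 5.2.** Take $\psi=0$ and fix $R$. Put $\varepsilon=b_0/R$ and $U_-=\varepsilon\min\{1,\eta G\}/8$. Choose $\alpha_0,\beta_0,\nu$ for this $U_-$ as in Lemma B.2, and let $\kappa\le b_0$ be small. Define a loss of $(x,z,v,u)$ by (7), with $Z$ and $V$ as before and
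$$U=\varepsilon u,\qquad W=-\kappa'U,\qquad \kappa'=\kappa/b_0\le1.$$
This is again a sum of even profiles and satisfies (8). Its Hessian at zero is positive definite and equals $\mathrm{diag}(a,a_*+O(\delta),\mu_0+O(\delta),O(\zeta^2))$. So it is a symmetric member of $\mathcal V_4(a,G)$ for small $\delta$.

The first three components of $\Gamma$ are unchanged. The fourth becomes $\varepsilon^2\zeta^2(\delta\mathcal P_U-\kappa'\delta^2\mathcal Q_W)$. While $U_-\le U\le b_0$, we have $|W|\le\kappa$, and the ascent step changes $U$ and $W$ by $O(\zeta^2)$. Step 1 of Lemma B.2 therefore gives the same equation (13) for $Y$. Since $\mathcal P_U$ vanishes at the ascent point,
$$U^+=U-\eta\kappa'\varepsilon^2\zeta^2\delta^2\big(c_3Z\Delta+O(e)\big).$$

Thus $U$ changes by $O(\delta^8)$ per step and by $O(\delta^7)$ per block. Because $N_U$ and $F_U$ are smooth in $U$, these changes are absorbed by the error terms in Step 4 of Lemma B.2. For small $\kappa$ and then small $\delta$, the condition $Y\in\mathcal A_U$ persists, and by (16) each block increases $U$ by at least a fixed positive amount.

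Start with $|x-r|<\delta^2$, with $2U_-<U<3U_-$, and with $Y$ in the interior of $\mathcal A_U$. For small $\delta$, this open set lies in the open ball of radius $\eta G$, and the change of $U$ within a block is less than $U_-$. So $U$ never falls below $U_-$ before it exceeds $b_0$, and it exceeds $b_0$ after finitely many blocks. At that time $u>R$. ∎
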